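# Optimal regret of the Bayesian multi-node bandit against an adversary who does not know the attack rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bayesian adversarial multi-node bandit of Xu, Liu, Mo and Dong, the adversary selects the costs with knowledge of the attack rates. In the motivating power grid, however, the costs are computed from loads and generation. This paper asks what regret is achievable when the costs are adversarial but cannot depend on the rates. The optimal regret is determined up to constant factors for every number of nodes $N$, horizon $T$ and variation budget $1\le V\le T$. For fixed $N$ it has order $V+T^{1/3}$. Thus a drift of bounded total size takes the Bayes regret from Lai's $\ln^2T$ to $T^{1/3}$, well short of $\sqrt T$. As $N$ grows, the regret saturates at $V^{1/(\beta+2)}T^{(\beta+1)/(\beta+2)}$, up to a logarithmic correction determined by the prior, where $\beta$ is the rate parameter of the Gamma prior. An index algorithm attains the optimal order in every regime. Below saturation, untuned Thompson sampling attains it within one logarithmic factor.

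## 1 Introduction

Xu et al. (2021) model the daily deployment of a cyber defense team as a multi-node bandit (MNB). Probing a node earns the number of attacks on it times a cost per attack. The attack rates are drawn from a prior, and the costs form an adversarial sequence of bounded variation. Performance is measured by the *Bayesian sup regret*, in which the supremum over costs is inside the expectation over rates. The adversary may therefore tailor the costs to the hidden rates.

In their application, the costs come from an optimal power flow problem in which the attack rates do not appear. This suggests moving the supremum outside the expectation. The adversary can still choose any admissible sequence, but can no longer place two nodes in a near tie on purpose. This paper determines how much regret such an adversary can force.

Earlier results leave a wide gap. For constant costs and fixed $N$, the optimal Bayes regret under regular priors has order $\ln^2T$ (Lai, 1987; see Atsidakou et al., 2023, for finite-time bounds). Constant costs with many arms are treated by Berry et al. (1997), Wang et al. (2008), Bonald and Proutière (2013) and Bayati et al. (2020). For changing costs, the confidence-bound argument of Russo and Van Roy (2014), applied with the last revealed costs, gives order $V+\sqrt{NT\ln T}$. Treating the rewards as an unstructured non-stationary bandit gives order $(NV\ln N)^{1/3}T^{2/3}$ (Besbes et al., 2019).

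Two other lines of work are close. Goldenshluger and Zeevi (2009) and Dekel et al. (2012) obtain fast rates when near ties are rare. Here their rarity is derived from the prior, uniformly in the costs and in $N$. Kim et al. (2024) obtain the rate $V^{1/(\beta+2)}T^{(\beta+1)/(\beta+2)}$, up to logarithms and for tail exponent $\beta\ge1$, with infinitely many arms that decay invisibly when pulled. The same exponents appear in one of our regimes, although here every change is observed.

The contributions are the following.

1. The optimal regret is characterized for all $(N,V,T)$, with no logarithmic gap (Theorems 1 and 3).
2. Thompson sampling with the last revealed costs is shown to be nearly optimal below the saturation point (Theorem 2).
3. The priors for which regret $O(V^{1/3}T^{2/3})$ is achievable uniformly in $N$ are identified. As a by-product, the bound stated in Theorem 1 of Xu et al. (2021) is shown to be unattainable when $\beta>1$ (Corollary 1).

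Section 2 defines the criterion and the rate. Sections 3 and 4 prove the upper and lower bounds. Section 5 describes the regimes, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Problem formulation

There are $N\ge2$ nodes with independent rates $\lambda_i\sim\mathrm{Gamma}(\alpha,\beta)$, where $\alpha$ is the shape and $\beta$ the rate parameter. Given the rates, the attack counts $K_{i,t}$ are independent and distributed as $\min\{\mathrm{Poisson}(\lambda_i),m\}$, for a fixed integer $m\ge1$.

The costs of Xu et al. are multiplied by $m$, so that $c_t\in[0,1]^N$ and their budget $\mathcal V_T$ becomes $V=m\mathcal V_T$. The admissible sequences are
$$\mathbb C=\Big\{c:\ \sum_{t<T}\|c_{t+1}-c_t\|_\infty\le V\Big\}.$$

**Problem protocol.** A sequence $c\in\mathbb C$ is fixed. In each round $t=1,\dots,T$:

1. The operator selects a node $i_t$, observes $K_{i_t,t}$ and earns $c_{i_t,t}K_{i_t,t}/m$.
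2. The whole vector $c_t$ is disclosed.

Call $x_i=1-\mathbf E(K_{i,t}\mid\lambda_i)/m\in(0,1)$ the *deficit* of node $i$. The regret of a policy $\pi$ is
$$R^\pi(\lambda,c)=\mathbf E^\pi\Big[\sum_{t=1}^T\Big(\max_i c_{i,t}(1-x_i)-c_{i_t,t}(1-x_{i_t})\Big)\,\Big|\,\lambda\Big].$$
The criterion studied here is the *sup Bayesian regret*
$$\mathcal B^\pi=\sup_{c\in\mathbb C}\mathbf E_\lambda R^\pi(\lambda,c),\qquad \mathcal B^*=\inf_\pi\mathcal B^\pi .$$
It never exceeds the Bayesian sup regret $\mathbf E_\lambda\sup_cR^\pi(\lambda,c)$.

**Assumption 1.** $1\le V\le T$, $\alpha\ge1$ and $\beta>0$.

The condition on $V$ is that of Xu et al., and both priors in their experiments have $\alpha\ge1$. Assumption 1 is in force throughout. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(m,\alpha,\beta)$.

Let $F$ and $f$ be the distribution function and density of $x_i$. Let $P_x$ be the law of an attack count when the deficit is $x$.

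**Lemma 1.** *Put $\kappa=m\beta$. There is a constant $\kappa_0>0$ such that the following hold.*

(i) *$0<xf(x)\le\kappa F(x)$ on $(0,1)$. Hence $F(rx)\le r^\kappa F(x)$ for all $r\ge1$ and all real $x$.*

(ii) *$xf(x)\ge\kappa_0F(x)$ on $(0,1/e]$. Hence $F(x)\le(ex)^{\kappa_0}$ for $x>0$.*

(iii) *$F(x)\asymp x^\beta(\ln(e/x))^{\alpha-1-\beta(m-1)}$ on $(0,1]$.*

(iv) *If $a\le1/(8m)$ and $x,x'\in[a,2a]$, then $\mathrm{KL}(P_x\|P_{x'})\lesssim(x-x')^2/a$.*

To state the optimal rate, define $\eta,\delta\in(0,1]$, $M$ and $W$ by
$$\eta^2F(\eta)=\frac VT,\qquad M=\min\{N,\eta T\},\qquad W=\min\{N,V\},\qquad \delta F(\delta)=\frac WM. \tag{1}$$
Since $V\le\eta T$, one has $W\le M$, so $\delta$ is well defined. The main result is
$$\boxed{\ \mathcal B^*\asymp\Phi:=V+M+Q,\qquad Q:=(TW^2/\delta)^{1/3}.\ } \tag{2}$$
The term $V$ pays for seeing the costs one round late. The term $M$ pays for screening nodes. The term $Q$ pays for locating the moments at which new nodes take the lead.

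If $N\le V$, then $W=M=N$ and $\delta=1$. Otherwise $W=V$ and $\delta F(\delta)\ge V/(\eta T)=\eta F(\eta)$. In both cases,
$$\delta\ge\eta,\qquad Q\le(TV^2/\eta)^{1/3}\le\eta T,\qquad Q=(TM^2\delta F(\delta)^2)^{1/3}\le N^{2/3}T^{1/3}. \tag{3}$$

## 3 Entry-fee UCB algorithm

The algorithm combines an optimistic estimate of each deficit with the last revealed costs, and it charges a fee for trying a new node. The confidence level is of the type used by Lai (1987), Audibert and Bubeck (2009) and Garivier and Cappé (2011). The fee plays the role of the acceptance threshold in infinitely many-armed bandits.

Let $Z_{i,n}=1-K/m$, where $K$ is the count returned by the $n$th probe of node $i$. All these sequences may be regarded as drawn in advance. Let $\hat x_{i,n}$ be the average of $Z_{i,1},\dots,Z_{i,n}$. Write $d(p,q)=p\ln(p/q)-p+q$, with $d(0,q)=q$ and with $d(p,0)=\infty$ for $p>0$. For a real parameter $h\ge1$, put $\underline x_{i,0}=0$ and
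$$\underline x_{i,n}=\min\{q\in[0,\hat x_{i,n}]:\ n\,d(\hat x_{i,n},q)\le\ell_n\},\qquad \ell_n=4\ln^+(h/n).$$
The *working costs* are $b_{i,1}=1$ and $b_{i,t}=\max\{c_{i,t-1},1/T\}$ for $t\ge2$. They satisfy
$$\sum_{t<T}\|b_{t+1}-b_t\|_\infty\le2V,\qquad\sum_{t\le T}\|b_t-c_t\|_\infty\le3V. \tag{4}$$

**Algorithm 1: Entry-fee UCB($h$).** In round $t$, let $n_i$ be the number of earlier probes of node $i$. Probe the first node that maximizes
$$U_{i,t}=b_{i,t}(1-\underline x_{i,n_i})-\frac{32}{h}\mathbf 1\{n_i=0\}.$$

For the analysis, fix $c\in\mathbb C$ and define the thresholds
$$y_{i,t}=1-\max_{j\ne i}\,b_{j,t}(1-x_j)/b_{i,t}. \tag{5}$$
Almost surely, $b_{i,t}(1-x_i)$ has a unique maximizer, called the *leader*. Node $i$ is the leader exactly when $x_i<y_{i,t}$. If $j$ is the leader and $i\ne j$, then the gap of $i$ satisfies
$$b_{j,t}(1-x_j)-b_{i,t}(1-x_i)=b_{i,t}(x_i-y_{i,t})\ge b_{j,t}(y_{j,t}-x_j). \tag{6}$$
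For $u\ge0$ and $r\ge1$, set
$$g_{i,t}(u)=\sqrt{ux_i}\;\mathbf 1\big\{|x_i-y_{i,t}|\le\min(\sqrt{ux_i},\,x_i/2)\big\},\qquad b_i^{(r)}=\max\{b_{i,t}:\ x_i\le ry_{i,t}\},$$
where an empty maximum is $0$. The function $g_{i,t}$ is nondecreasing.

The next lemma expresses the adversary's ignorance: near ties are rare, and few nodes ever contend for the lead. Its proof uses a hazard-rate comparison familiar from perturbed-leader methods (Kalai and Vempala, 2005; Abernethy et al., 2015), with the prior acting as the perturbation.

**Lemma 2.**

(i) *$\sum_i\mathbf E\,g_{i,t}(u)\lesssim u$ for all $t$ and $u$.*

(ii) *$\sum_i\mathbf E[b_i^{(r)}x_i]\le5(2r)^{\kappa+1}V$.*

(iii) *If each event $O_i$ is independent of $x_i$ and $\sum_i\Pr(O_i)\lesssim M$, then $\sum_i\mathbf E[\mathbf 1_{O_i}b_i^{(2)}\sqrt{x_i}]\lesssim W/\sqrt\delta$.*

The following lemma concerns a single node, whose subscript is omitted.

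**Lemma 3.** *Let*
$$\xi^+=\sup_{n\ge0}\big(\sqrt{\underline x_n}-\sqrt x\big)_+^2,\qquad \xi^-=\sup_{n\ge h}\big(\sqrt x-\sqrt{\underline x_n}\big)_+^2 .$$
*Put $\gamma=1/(4\kappa+12)$ and $\theta=h^{-\gamma}/6$. Conditionally on any $x\in(0,1)$, the following hold.*

(i) *$\Pr(\xi^\pm>u)\le8/(hu)^2$ for $u>0$.*

(ii) *$\mathbf E\sum_{0\le n<h}(x-\underline x_n)_+\lesssim\sqrt{hx}$.*

(iii) *$x\,\mathbf E\,\#\{n\ge0:\underline x_n<3x/4\}\lesssim\ln(eh)$.*

(iv) *$x\,\mathbf E\,\#\{n\ge0:\underline x_n<\theta x\}\lesssim1$.*

**Theorem 1.** *Algorithm 1 with $h=T/\max\{M,Q\}$ satisfies $\mathcal B^\pi\lesssim\Phi$.*

**Proof.** By (3), $h\ge1$. The number of probed nodes is bounded first. The rounds are then sorted by the kind of error that causes the regret.

*a) Number of probed nodes.* Let $O_i$ be the event that node $i$ is ever probed. Until that happens, the run does not use the observations of node $i$. Thus $O_i$ is determined by the other nodes, and it is independent of $(x_i,Z_{i,1},Z_{i,2},\dots)$.

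Call node $i$ *good* if $\sup_n\underline x_{i,n}\le16/h$. This holds whenever $x_i\le4/h$ and $\xi_i^+\le4/h$. By Lemma 3(i), a node is good with probability at least $F(1/h)/2$.

By (4), the horizon splits into at most $1+Vh$ deterministic intervals, within each of which $\|b_s-b_t\|_\infty\le2/h$. Suppose a good node $j$ is first probed in round $s$, and node $i$ is still unprobed in a later round $t$ of the same interval. Then $b_{i,s}\le b_{j,s}$, so
$$U_{i,t}\le b_{j,t}+4/h-32/h<b_{j,t}-16/h\le U_{j,t}.$$
Hence at most one good node receives its first probe in each interval. By independence,
$$\sum_i\Pr(O_i)\le\frac{2(1+Vh)}{F(1/h)}\le\frac{4Vh}{F(1/h)}.$$
If $N>\eta T$, then $h=1/\eta$ by (3), and the right side equals $4\eta T$. Otherwise the sum is at most $N=M$. Therefore
$$\sum_i\Pr(O_i)\le4M. \tag{7}$$

*b) Decomposition of the regret.* Let $\Delta_t$ be the gap of the probed node under the working costs. By (4),
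$$\mathbf E_\lambda R^\pi(\lambda,c)\le6V+\mathbf E\sum_t\Delta_t. \tag{8}$$
Consider a round in which the probed node $i$ differs from the leader $j$. Write $\underline x_i$ for the current value of $\underline x_{i,n_i}$, and set
$$D_j=\sup_n(\underline x_{j,n}-x_j)_+,\qquad\rho_t=b_{j,t}D_j+32/h.$$
The inequality $U_{i,t}\ge U_{j,t}$ gives
$$b_{i,t}(\underline x_i-y_{i,t})\le\rho_t. \tag{9}$$
By (6), it follows that $\Delta_t\le b_{i,t}(x_i-\underline x_i)+\rho_t$. So either $\Delta_t\le2\rho_t$, or
$$0<x_i-y_{i,t}=\Delta_t/b_{i,t}\le2(x_i-\underline x_i). \tag{10}$$

Given all deficits, Lemma 3(i) shows that every $\xi_k^\pm$ is stochastically dominated by a variable with tail $\min\{1,8/(hu)^2\}$, whose mean is at most $6/h$. The leader and the nondecreasing functions $g_{k,t}$ are determined by the deficits. Hence Lemma 2(i) gives, in every round,
$$\mathbf E\Big[\xi_j^++\sum_kg_{k,t}(144\xi_k^+)+\sum_kg_{k,t}(16\xi_k^-)\Big]\lesssim\frac1h. \tag{11}$$

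*c) Rounds with $\Delta_t\le2\rho_t$.* Here $\Delta_t\le128/h$ or $\Delta_t\le4b_{j,t}D_j$. In the latter case, use $D_j\le2(x_j\xi_j^+)^{1/2}+\xi_j^+$.

If $x_j<576\xi_j^+$, this gives $\Delta_t\le196\xi_j^+$. Otherwise (6) gives
$$0<y_{j,t}-x_j\le4D_j\le(144\xi_j^+x_j)^{1/2}\le x_j/2,$$
so $\Delta_t\le g_{j,t}(144\xi_j^+)$. By (11), these rounds contribute $\lesssim T/h$ in expectation.

*d) Rounds satisfying (10) with $\underline x_i\ge3x_i/4$.* Now $x_i-y_{i,t}\le x_i/2$, so $b_{i,t}\le b_i^{(2)}$. Such rounds with $n_i<h$ contribute at most
$$2\sum_i\mathbf 1_{O_i}b_i^{(2)}\sum_{n<h}(x_i-\underline x_{i,n})_+.$$
In the $i$th term, condition on all deficits and on the observations of the other nodes. This fixes $O_i$ and $b_i^{(2)}$. Lemma 3(ii), Lemma 2(iii) and (7) then bound the expectation by a constant times $W\sqrt{h/\delta}$.

If $n_i\ge h$, then $2(x_i-\underline x_i)\le4(x_i\xi_i^-)^{1/2}$, so $\Delta_t\le g_{i,t}(16\xi_i^-)$. By (11), these rounds contribute $\lesssim T/h$.

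*e) Rounds satisfying (10) with $\underline x_i<3x_i/4$.* Each such round has $\Delta_t\le2b_{i,t}x_i$. Four cases are considered, with the same conditioning as in d).

1. Suppose $\underline x_i<\theta x_i$. By Lemma 3(iv) and (7), the contribution is $\lesssim M$.

2. Suppose $b_{i,t}\le\theta$ or $x_i\le\theta$. By Lemma 3(iii) and (7), the contribution is $\lesssim M(\theta+F(\theta))\ln(eh)$. This is $\lesssim M$ by Lemma 1(ii).

3. Suppose $\rho_t>\theta^3/2$. If $32/h>\theta^3/4$, then $h\lesssim1$, and the contribution is at most $T\lesssim T/h$. Otherwise the bound $D_j\le2(\xi_j^+)^{1/2}$ forces $\xi_j^+>\theta^6/64$. This has probability $\lesssim h^{12\gamma-2}\le1/h$, so the contribution is again $\lesssim T/h$.

4. In the remaining case, (9) yields $y_{i,t}\ge\theta x_i-\theta^2/2\ge\theta x_i/2$. Thus $b_i^{(2/\theta)}x_i\ge\theta^2$, a property determined by the deficits. By Lemma 2(ii) and Markov's inequality, the expected number of nodes with this property is $\lesssim\min\{N,\theta^{-\kappa-3}V\}\lesssim Wh^{1/4}$. By Lemma 3(iii), they contribute $\lesssim Wh^{1/4}\ln(eh)\lesssim W\sqrt h$.

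*f) Summation.* The preceding steps give
$$\mathbf E_\lambda R^\pi(\lambda,c)\lesssim V+M+T/h+W\sqrt{h/\delta}.$$
Here $T/h\le M+Q$, and $h\le T/Q$ implies $W\sqrt{h/\delta}\le Q$. The bound is uniform in $c\in\mathbb C$. ∎

**Remark 1.** If $c_t$ is announced before the probe, one may take $b_{i,t}=\max\{c_{i,t},1/T\}$, and the term $6V$ in (8) becomes $2$. Taking $V=T$ then gives Bayes regret $O(N^{2/3}T^{1/3})$ for completely arbitrary cost sequences.

Algorithm 1 is tuned using $V$. Below saturation, this tuning can be avoided at a logarithmic price. Let TS be the policy that draws $\tilde x$ from the exact posterior of the deficits in every round and probes a maximizer of $b_{i,t}(1-\tilde x_i)$.

**Theorem 2.** *If $N\le\eta T$ and $L=\ln(eT)$, then $\mathcal B^{\rm TS}\lesssim V+LN+L^{2/3}Q\le L\Phi$.*

**Proof.** *a) Symmetrization.* Fix $c$ and a round $t$. Given the history, $x$ and $\tilde x$ are independent with the same law. Let $j$ and $i$ be the leaders under $x$ and $\tilde x$, respectively, and let $\Delta'_t\ge0$ be the gap of $j$ under $\tilde x$. Put
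$$A=b_{i,t}(x_i-\tilde x_i),\qquad A'=b_{j,t}(\tilde x_j-x_j).$$
Then $\Delta_t+\Delta_t'=A+A'$. Exchanging $x$ and $\tilde x$ exchanges $(\Delta_t,A)$ with $(\Delta_t',A')$. Therefore
$$\mathbf E\Delta_t\le\mathbf E\big[(\Delta_t+\Delta_t')\mathbf 1\{A\ge A'\}\big]\le\mathbf E\big[2A\,\mathbf 1\{0<\Delta_t\le2A\}\big]. \tag{12}$$

*b) Summation of (12).* Apply (C.1) and (C.2) from Appendix C with a union bound, noting that $N\le T$. With probability at least $1-1/T$,
$$\big|\sqrt{\hat x_{k,n_k}}-\sqrt{x_k}\big|\le\sqrt{3L/n_k}\quad\text{for every previously probed node }k.$$
The same holds for $\tilde x$, which has the same joint law with the history. The exceptional events contribute $O(1)$ over all rounds. Outside them, when $n_i\ge1$,
$$2A\le b_{i,t}w,\qquad w=14\sqrt{x_iL/n_i}.$$

Since $A\le x_i$, probes with $n_i<784L/x_i$ contribute $\lesssim LN$. In every other round counted in (12), $0<x_i-y_{i,t}\le w\le x_i/2$, and hence $b_{i,t}\le b_i^{(2)}$.

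Fix $h>0$. Those rounds with $n_i<h$ contribute
$$\lesssim\sqrt{Lh}\sum_i\mathbf E[b_i^{(2)}\sqrt{x_i}]\lesssim W\sqrt{Lh/\delta},$$
by Lemma 2(iii) with $M=N$. Those with $n_i\ge h$ have $2A\le g_{i,t}(196L/h)$, so they contribute $\lesssim TL/h$ by Lemma 2(i). Take $h=L^{1/3}T/Q$ and use (8), which holds for any policy. ∎

## 4 Lower bound

An adversary who cannot aim at a tie can still sweep the costs through one. Before the crossing, each observation of the rising node incurs regret, so the operator cannot locate the crossing for free.

**Theorem 3.** *Every policy satisfies $\mathcal B^\pi\gtrsim\Phi$. Together with Theorem 1, this proves (2).*

**Proof.** The three terms of $\Phi$ are treated separately.

*a) The term $V$.* For $t\le\lfloor V\rfloor$, draw $c_t$ independently and uniformly from the first two unit vectors. Keep the costs constant afterwards. Every such sequence belongs to $\mathbb C$.

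Given the deficits, the oracle earns $(2-x_1-x_2)/2$ on average in each of these rounds. The operator earns at most $\max\{1-x_1,1-x_2\}/2$. Hence
$$\mathcal B^\pi\ge\tfrac12\lfloor V\rfloor\,\mathbf E\min\{1-x_1,1-x_2\}\gtrsim V.$$

*b) A sweeping cost sequence.* Put $J_0=W/\delta=MF(\delta)\ge1$, and define
$$J=\max\{2,\lfloor J_0\rfloor\},\qquad k=\max\Big\{1,\Big\lfloor\frac1{2F(\delta)}\Big\rfloor\Big\},\qquad a=\frac\delta{8m},\qquad\tau=\Big\lfloor\frac T{2J}\Big\rfloor .$$
Then $J_0/2\le J\le2J_0$ and $1/4\le kF(\delta)\le1$, so $Jk\ge M/8$. Also $Jk\le N$. For $k=1$ this follows from $J_0\le N$ and $N\ge2$. For $k>1$ it follows from $Jk\le J_0/F(\delta)=M$.

If $T<2J$, then $T<4MF(\delta)\le4TF(\delta)$, so $\delta\gtrsim1$. In that case $\Phi\le3T<12W/\delta\lesssim V$, and a) suffices. Assume therefore that $T\ge2J$, so that $\tau\asymp T/J_0$. Lemma 1(i), the inequality $F(2a)\le F(1/4)<1$ and the inequality $\delta T\ge\eta T\ge M$ give
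$$kF(a)\asymp1,\qquad(1-F(2a))^k\gtrsim1,\qquad a\tau F(a)\gtrsim1,\qquad Q\asymp J(a\tau)^{1/3}. \tag{13}$$

Form $J$ disjoint groups of $k$ nodes, and give all remaining nodes cost $0$. Assign to the groups consecutive phases of $2\tau$ rounds each. A group has cost $1-2a$ outside its own phase. In round $s$ of its phase, it has cost
$$\frac{1-2a}{1-2a\min\{s/\tau,1\}}.$$
Thus its cost rises to $1$ over $\tau$ rounds and stays there for $\tau$ rounds. All group costs are at least $3/4$, and the total variation is at most $4aJ\le W\le V$.

For this sequence, let $R_i^+$ be the sum of the gaps incurred in rounds when $i$ is probed. Let $R_i^-$ be their sum over rounds when $i$ is the best node. Then
$$2\mathcal B^\pi\ge\sum_i\mathbf E(R_i^++R_i^-), \tag{14}$$
where the sum is over the $Jk$ grouped nodes.

*c) The term $M$.* If $\delta$ exceeds a given positive constant, then $M=W/(\delta F(\delta))\lesssim V$. It may therefore be assumed that $\delta$ is small and $k$ is large.

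Let $E_i$ be the event that all other nodes in the group of $i$ have deficit above $2a$, and at least one of them has deficit at most $1/6$. By (13),
$$\Pr(E_i)=(1-F(2a))^{k-1}-(1-F(1/6))^{k-1}\gtrsim1.$$
On $E_i$, the best mean reward is always at least $5/8$. Hence, if $x_i\ge1/2$ and $i$ is ever probed, then $R_i^+\ge1/8$. If instead $x_i\le a$ and $i$ is never probed, the second half of its phase gives $R_i^-\ge a\tau$.

Both $E_i$ and the event that $i$ is ever probed are determined by the other nodes and the policy's randomization. They are jointly independent of $x_i$. Thus
$$\mathbf E(R_i^++R_i^-)\ge\Pr(E_i)\min\big\{(1-F(1/2))/8,\ a\tau F(a)\big\}\gtrsim1.$$
By (14), $\mathcal B^\pi\gtrsim Jk\gtrsim M$.

*d) The term $Q$.* Let $\varepsilon=\varepsilon_0a(a\tau)^{-1/3}$, where the small constant $\varepsilon_0$ is chosen below. If $a\tau$ is below a given constant, then $Q\lesssim J\lesssim M$ and there is nothing more to prove. It may therefore be assumed that $\varepsilon\le a/6$ and $\varepsilon\tau/a\ge4$.

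Let $E_i'$ be the event that all other nodes in the group of $i$ have deficit above $2a$, and the smallest deficit $z_0$ in the other groups is at most $a$. By (13) and $J\ge2$, $\Pr(E_i')\gtrsim1$. Fix the other deficits so that $E_i'$ holds, and define $y_{i,t}$ as in (5) with the actual costs.

Before the phase of $i$, $y_{i,t}\le z_0\le a$. In round $s\le\tau$ of that phase, $y_{i,t}$ is the minimum of a number exceeding $2a$ and
$$z_s=z_0+2a(1-z_0)s/\tau .$$
The sequence $z_s$ crosses the whole interval $[a,2a]$, in equal steps of size between $a/\tau$ and $2a/\tau$.

For $x\in[a,3a/2]$, let $\mathcal I$ be the set of these rounds for which $z_s\in[x+\varepsilon,x+2\varepsilon]$. Then
$$\frac{\varepsilon\tau}{4a}\le|\mathcal I|\le\frac{2\varepsilon\tau}{a}.$$
Let $\nu$ count the probes of $i$ from round $1$ to the end of $\mathcal I$. Compare the law $\mathbf P_0$, under which $x_i=x+3\varepsilon$, with the law $\mathbf P_1$, under which $x_i=x$.

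- Under $\mathbf P_0$, each of the $\nu$ probes has gap at least $3\varepsilon/4$.
- Under $\mathbf P_1$, node $i$ is best throughout $\mathcal I$, and every other choice there has gap at least $3\varepsilon/4$.

If $\mathbf E_0\nu\ge|\mathcal I|/8$, then $\mathbf E_0R_i^+\gtrsim\varepsilon|\mathcal I|$.

Otherwise, Markov's inequality gives $\mathbf P_0(\nu\le|\mathcal I|/2)\ge3/4$. By the chain rule and Lemma 1(iv), the divergence between the laws of the histories up to the end of $\mathcal I$ is
$$\mathbf E_0\nu\cdot\mathrm{KL}(P_{x+3\varepsilon}\|P_x)\lesssim\varepsilon^3\tau/a^2=\varepsilon_0^3 .$$
Choose $\varepsilon_0$ so that this divergence is at most $1/8$. Pinsker's inequality gives $\mathbf P_1(\nu\le|\mathcal I|/2)\ge1/2$, and hence $\mathbf E_1R_i^-\gtrsim\varepsilon|\mathcal I|$.

In both cases,
$$\mathbf E_0R_i^++\mathbf E_1R_i^-\gtrsim\varepsilon^2\tau/a\asymp(a\tau)^{1/3}.$$
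By Lemma 1(ii), $f\gtrsim F(a)/a$ on $[a,2a]$, an interval containing both $x$ and $x+3\varepsilon$. Integrating over $x\in[a,3a/2]$ and then over $E_i'$ yields
$$\mathbf E(R_i^++R_i^-)\gtrsim F(a)(a\tau)^{1/3}.$$
Now (13) and (14) give $\mathcal B^\pi\gtrsim JkF(a)(a\tau)^{1/3}\asymp Q$. ∎

## 5 Implications for grid protection

### 5.1 Dependence on the grid size

By Lemma 1(iii), $F(x)\asymp x^\beta$ when $\alpha=1+\beta(m-1)$. In this case (2) takes the form in Table 1, where
$$N_*=V^{1/(\beta+2)}T^{(\beta+1)/(\beta+2)}.$$
For other values of $\alpha$, the first row is unchanged and the other two hold up to powers of $\ln(eT)$.

**Table 1.** Order of the optimal sup Bayesian regret.

| Number of nodes | Order of $\mathcal B^*$ |
|---|---|
| $N\le V$ | $V+N^{2/3}T^{1/3}$ |
| $V\le N\le N_*$ | $N+V^{2/3}T^{1/3}(N/V)^{1/(3\beta+3)}$ |
| $N\ge N_*$ | $N_*$ |

For any fixed grid, the order is $V+T^{1/3}$. As an example with growing $N$, the case $m=\alpha=\beta=1$ is the Bernoulli bandit with a uniform prior. With $V=1$, its optimal regret has order $\min\{N+N^{1/6}T^{1/3},\,T^{2/3}\}$.

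### 5.2 Comparison with the Thompson-Hedge bound

Theorem 1 of Xu et al. (2021) states that the Bayesian sup regret of Thompson-Hedge is at most $(8+2\sqrt2)(V\ln N)^{1/3}T^{2/3}$. Formula (2) determines when a rate of this shape can hold independently of the grid size.

**Corollary 1.** *The bound $\mathcal B^*\lesssim V^{1/3}T^{2/3}$ holds for all $N\ge2$ and $1\le V\le T$ if and only if either $\beta<1$, or $\beta=1$ and $\alpha\ge m$. If $\beta>1$, no policy has Bayesian sup regret $O((V\ln N)^{1/3}T^{2/3})$ uniformly over $N\le T$.*

**Proof.** By (2) and (3), $\sup_N\mathcal B^*\asymp\eta T$, and this order is reached whenever $N\ge T$. By (1),
$$\frac{\eta T}{V^{1/3}T^{2/3}}=\Big(\frac{\eta}{F(\eta)}\Big)^{1/3}.$$
As $V$ and $T$ vary, $\eta$ ranges over $(0,1]$. Lemma 1(iii) gives the first claim.

For $V=1$ and $N=T$, one has $\mathcal B^*=T^{(\beta+1)/(\beta+2)+o(1)}$. The exponent exceeds $2/3$ when $\beta>1$, and the Bayesian sup regret of any policy is at least $\mathcal B^*$. ∎

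**Remark 2.** For the priors $\mathrm{Gamma}(2,2)$ and $\mathrm{Gamma}(1,4)$ used by Xu et al., these exponents are $3/4$ and $5/6$. Their Theorem 1 therefore cannot hold as stated. Step c) of its proof equates the expected rewards of Hedge with sampled rates and Hedge with the true rates. The posterior sampling identity does not justify this, because the selection probabilities are multiplied by means that depend on the true rates.

## 6 Concluding remarks

When the costs cannot depend on the attack rates, the optimal regret of the Bayesian MNB is given by (2). For a fixed grid, learning the rates costs order $T^{1/3}$, and slow sweeps of the costs already force this amount. For a large grid, the regret saturates at a level governed by the tail of the prior.

The analysis assumes a common prior with $\alpha\ge1$, and the constants have not been optimized. Natural next questions concern node-dependent priors, budgets $V<1$, and adversaries with partial knowledge of the rates.

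## Appendix A. Proof of Lemma 1

Let $p_k=e^{-\lambda}\lambda^k/k!$ and $q=\sum_{k<m}p_k$. The deficit $x(\lambda)=\sum_{k<m}(1-k/m)p_k$ satisfies
$$\frac{dx}{d\lambda}=-\frac qm,\qquad\frac qm\le x\le q,\qquad x\ge e^{-\lambda}.$$
Thus $x(\lambda)$ decreases from $1$ to $0$, and $F(x(\lambda))=\Pr(\lambda_i\ge\lambda)$.

**Step 1: Parts (i) and (ii).** The hazard rate of the prior is
$$H(\lambda)=\Big(\int_0^\infty(1+s/\lambda)^{\alpha-1}e^{-\beta s}\,ds\Big)^{-1}.$$
Since $\alpha\ge1$, it is positive, nondecreasing and at most $\beta$. Moreover,
$$\frac{xf(x)}{F(x)}=H(\lambda)\frac{mx}{q}\in[H(\lambda),m\beta].$$
Since $x\le1/e$ implies $\lambda\ge1$, one can take $\kappa_0=H(1)$. The stated bounds on $F$ follow by integrating $f/F$.

**Step 2: Part (iii).** As $\lambda\to\infty$, one has $x\asymp\lambda^{m-1}e^{-\lambda}$, $F(x)\asymp\lambda^{\alpha-1}e^{-\beta\lambda}$ and $\lambda\sim\ln(1/x)$. This proves (iii) near $0$. Elsewhere both sides are of constant order.

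**Step 3: Part (iv).** The rates $\lambda,\lambda'$ corresponding to $x,x'$ are at least $1$. Since $|d\ln x/d\lambda|\ge1/m$,
$$|\lambda-\lambda'|\le m|x-x'|/a\le m.$$
For $k<m$ and $\lambda\ge1$, $|d\ln p_k/d\lambda|\le m$. Hence $|p_k/p_k'-1|\le s$ for all $k<m$, with $s\lesssim|x-x'|/a$, where primes refer to $\lambda'$. Since $q'\le2ma\le1/4$,
$$\mathrm{KL}(P_x\|P_{x'})\le\chi^2(P_x\|P_{x'})\le s^2q'+\frac{(sq')^2}{1-q'}\lesssim\frac{(x-x')^2}a.\qquad∎$$

## Appendix B. Proof of Lemma 2

The threshold $y_{i,t}$ is independent of $x_i$, and there is almost surely exactly one leader. Therefore
$$\sum_i\mathbf EF(y_{i,t})=1. \tag{B.1}$$

**Step 1: Part (i).** Condition on $y_{i,t}=y$. If $g_{i,t}(u)>0$, then $y>0$, $x_i\in[2y/3,2y]$ and $|x_i-y|\le\sqrt{2uy}$. On this range,
$$g_{i,t}(u)\le\sqrt{2uy},\qquad f(x_i)\le\tfrac32\kappa2^\kappa F(y)/y,$$
by Lemma 1(i). The conditional expectation of $g_{i,t}(u)$ is therefore at most $6\kappa2^\kappa uF(y)$. Sum over $i$ using (B.1).

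**Step 2: Part (ii).** Define
$$\phi_{i,t}=b_{i,t}\Big(y_{i,t}-\frac{x_i}{2r}\Big)_+=\Big(b_{i,t}\Big(1-\frac{x_i}{2r}\Big)-\max_{j\ne i}b_{j,t}(1-x_j)\Big)_+.$$
The first expression shows that $b_i^{(r)}x_i\le2r\max_t\phi_{i,t}$. The second shows that $\phi_{i,t}\le1$ and that $\phi_{i,t}$ is a $2$-Lipschitz function of $b_t$. Summing its upward increments gives
$$\max_t\phi_{i,t}\le\mathbf 1\{\phi_{i,1}>0\}+2\sum_{t\ge2}\|b_t-b_{t-1}\|_\infty\mathbf 1\{\phi_{i,t}>0\}.$$
By Lemma 1(i) and (B.1),
$$\sum_i\Pr(\phi_{i,t}>0)=\sum_i\mathbf EF(2ry_{i,t})\le(2r)^\kappa.$$
With (4), this yields the bound $(2r)^{\kappa+1}(1+4V)\le5(2r)^{\kappa+1}V$.

**Step 3: Part (iii).** If $N\le V$, the sum is at most $N=W/\sqrt\delta$. Otherwise $W=V$, and
$$\mathbf 1_{O_i}b_i^{(2)}\sqrt{x_i}\le\sqrt\delta\,\mathbf 1_{O_i}\mathbf 1\{x_i\le\delta\}+b_i^{(2)}x_i/\sqrt\delta .$$
By independence and (ii), the expected sum is $\lesssim M\sqrt\delta F(\delta)+V/\sqrt\delta=2W/\sqrt\delta$. ∎

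## Appendix C. Proof of Lemma 3

The inequality $\ln z\le z-1$, with $z=\sqrt{q/p}$, gives
$$d(p,q)\ge(\sqrt p-\sqrt q)^2. \tag{C.1}$$
A standard maximal Chernoff bound is also used. For $k,u>0$,
$$\Pr\big(\exists n\ge k:\ \hat x_n\ge x,\ d(\hat x_n,x)\ge u\big)\le e^{-ku}, \tag{C.2}$$
and the same holds with $\hat x_n\le x$.

To verify it, note that $Z\in[0,1]$ implies $\mathbf Ee^{sZ}\le\exp(x(e^s-1))$ for all real $s$. Thus $\exp\{n[\hat x_n\ln(p/x)-p+x]\}$ is a supermartingale for every $p>0$. Apply Ville's inequality with $d(p,x)=u$ and $p$ on the relevant side of $x$. On the lower side, the case $u=x$ follows by a limit, and the event is empty for $u>x$.

**Step 1: Part (i).** Suppose $(\sqrt{\underline x_n}-\sqrt x)_+^2>u$ for some $2^k\le n<2^{k+1}$. Then $x<\underline x_n\le\hat x_n$ and $n\,d(\hat x_n,\underline x_n)=\ell_n$. For $x\le q\le p$,
$$d(p,x)-d(p,q)-d(q,x)=(p-q)\ln(q/x)\ge0.$$
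Together with (C.1), this gives
$$d(\hat x_n,x)\ge u+\ell_n/n\ge u+2^{1-k}\ln^+(h/2^{k+1}).$$
By (C.2),
$$\Pr(\xi^+>u)\le\sum_{k\ge0}\Big(\frac{2^{k+1}}h\Big)^2e^{-2^ku}=\frac4{(hu)^2}\sum_{k\ge0}(2^ku)^2e^{-2^ku}.$$
The last summand is unimodal in $k$. Its sum is at most its maximum plus its integral over the real line, namely $4e^{-2}+1/\ln2<2$.

For $n\ge h$, one has $\underline x_n=\hat x_n$. Hence $\Pr(\xi^->u)\le e^{-hu}\le8/(hu)^2$.

**Step 2: Part (ii).** For $n\ge1$, (C.1) gives
$$\sqrt x-\sqrt{\underline x_n}\le\sqrt{\ell_n/n}+\big(\sqrt x-\sqrt{\hat x_n}\big)_+. \tag{C.3}$$
By (C.1) and (C.2), the last term exceeds $s$ with probability at most $e^{-ns^2}$, so its mean is at most $n^{-1/2}$. Since $(x-q)_+\le2\sqrt x(\sqrt x-\sqrt q)_+$, the expectation in (ii) is at most
$$x+2\sqrt x\int_0^h\frac{2\sqrt{\ln(h/s)}+1}{\sqrt s}\,ds\lesssim\sqrt{hx}.$$

**Step 3: Part (iii).** If $\underline x_n<3x/4$, the left side of (C.3) exceeds $\sqrt x/8$. For $n\ge1024\ln(eh)/x$, one has $\sqrt{\ell_n/n}\le\sqrt x/16$, so this event has probability at most $e^{-nx/256}$. Summing over $n$, and bounding the earlier probabilities by $1$, proves (iii).

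**Step 4: Part (iv).** If $\hat x_n\ge x/2$ and $n\ge8/(\gamma x)$, the definition of $\underline x_n$ gives
$$\underline x_n\ge\hat x_n\exp\Big(-1-\frac{\ell_n}{n\hat x_n}\Big)\ge\frac{xh^{-\gamma}}{2e}\ge\theta x.$$
By (C.2), $\Pr(\hat x_n<x/2)\le e^{-nx/7}$. The expected count in (iv) is therefore at most $1+8/(\gamma x)+7/x\lesssim1/x$. ∎
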